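# Width, Repetitions and Shots: The Cost of Prediction with Quantum Data Re-uploading Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Data re-uploading lets a small quantum circuit process high-dimensional data, and with enough repetitions even one qubit is a universal approximator. The resources needed to predict accurately are much less well understood. We determine them, up to one logarithmic factor, for two basic classification tasks. Consider a model with $N$ qubits and $P$ repetitions that is measured $M$ times, and two Gaussian classes in $\mathbb R^D$ that differ by $\eta$ in each feature. We prove that the prediction error is within $O(\eta PN\sqrt M)$ of random guessing, for every $D$ and every choice of trainable gates. For classes separated by a sphere, this holds for arbitrary encoding Hamiltonians, including trainable weights. For classes separated by a hyperplane, it holds for all integer-frequency encodings. An explicit circuit matches the bound once $N$ is at least logarithmic in $1/\eta$. Thus at the statistical limit $\eta\approx D^{-1/2}$, prediction becomes possible at $PN\sqrt M=\widetilde\Theta(\sqrt D)$, and width and repetitions are interchangeable. The obstruction lies in the order of the uploads: one qubit solves both tasks if each feature is uploaded twice in a row.

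## 1. Introduction

A data re-uploading circuit alternates trainable gates with gates that encode the features of its input, and it repeats the sequence of features several times (Pérez-Salinas et al., 2020). The number of qubits is therefore not tied to the dimension of the data. This raises a basic design question: how large must such a model be to predict on high-dimensional data?

Wang, Tao and Wu (2025) approached the question through the expected output over the data distribution, which gives conclusions that hold for every training procedure. For Gaussian features and a single upload, they proved that the expected state approaches the maximally mixed state exponentially fast in the number of encoding layers. They also stated that the expected output behaves in the same way for any number of repetitions, and they recommended wide circuits.

The second statement is false already for one qubit and two repetitions (App. F). All repetitions see the same data, so later repetitions can partly undo what earlier ones did. For the same reason, the expected state no longer evolves by a sequence of channels, and the contraction argument for one upload is unavailable. This leaves open whether a few repetitions, a moderate number of qubits or trainable encoding weights can remove the limitation.

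We prove that a limitation survives all three, and we find its size.

### 1.1 Contributions

Our main result bounds the total second-order response of a model to all of its features by $34P(N+1)$ (Theorem 3.1). The bound does not depend on the dimension, the trainable gates or the encoding Hamiltonians. Measuring $M$ times increases it by a factor $O(\sqrt M)$ (Theorem 3.2).

It follows that a model needs $PN\sqrt M=\Omega(1/\eta)$ to classify Gaussian data whose signal per feature is $\eta$, however many features are available (Theorem 3.3). We construct circuits that meet this requirement up to a logarithm (Theorem 3.4). The exponents of all three resources are therefore optimal.

Finally, we show that the cost disappears when the uploads are reordered. One qubit with $2D$ encoding gates suffices in the order $x_1,x_1,x_2,x_2,\dots$ (Proposition 3.6). In the usual order $x_1,\dots,x_D,x_1,\dots,x_D$, the same single-shot task can require $\Omega(\sqrt D)$ qubits.

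Standard lower-bound methods do not give these results. Both tasks are solved by a running sum with $O(\log D)$ bits, so the communication complexity across any cut of the features is only logarithmic. Query lower bounds do not apply directly, since each repetition touches every feature. Our proof instead uses the entropy that a unitary circuit must produce in order to respond to a feature.

### 1.2 Related Work

**Quantum Encoding.** Li et al. (2022) proved concentration of the average encoded state for angle encoding. Wang et al. (2025) allowed arbitrary trainable gates between the encoding layers. We follow both in studying Gaussian features through the expected output. Their single-upload bounds remain stronger than ours for the circuits they cover.

**Data Re-uploading.** Pérez-Salinas et al. (2020) introduced the model, with trainable weights and with spheres among its benchmarks. Bowles et al. (2024) found experimentally that trainable rescaling of the inputs is important. Liu and Pira (2026) simulate a weighted upload by consecutive fixed uploads, and prove depth lower bounds that are logarithmic in the inverse approximation error. Our bounds concern prediction error and grow polynomially with the dimension.

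**Information Complexity.** Braverman et al. (2014) bound the total sensitivity of a classical read-once regular branching program by a multiple of its number of states. Theorem 3.1 is in the same spirit, but allows many passes and is logarithmic in the dimension of the state space. For irreversible multi-pass algorithms, Braverman et al. (2024) give logarithmic memory bounds for the related coin problem.

We borrow purified inputs and local corrections from Jain et al. (2003), and the accounting of information in both directions from Touchette (2015) and Laurière and Touchette (2017). The quantum cut-and-paste lemma of Nayak and Touchette (2017) loses factors in the number of rounds. We prove an infinitesimal version without this loss. Yao and Zhou (2026) also compare a variational potential with conditional mutual information through integral representations. Our potential is a bilinear form that pairs a perturbation by one party with a perturbation by the other.

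**Amplitude Estimation.** Our matching circuit adapts amplitude estimation (Brassard et al., 2002) and its parallel versions (Knill et al., 2007; Oshio et al., 2025). Oshio et al. establish a linear trade-off between parallelism and depth in the query model.

## 2. Preliminaries

### 2.1 Data Re-uploading

We write $X,Y,Z$ for the Pauli matrices and $R_z(x)=e^{-ixZ/2}$. A *repetition* on $N$ qubits with input $\boldsymbol x\in\mathbb R^D$ is a unitary

$$U_De^{-ix_DG_D}\cdots U_2e^{-ix_2G_2}\,U_1e^{-ix_1G_1}\,U_0,$$

or a unitary of the same form with the features in reverse order. The $U_j$ are arbitrary unitaries and the *generators* $G_j$ are arbitrary Hermitian matrices, all independent of $\boldsymbol x$. A circuit $V(\boldsymbol x)$ is a product of $P$ repetitions, each with its own unitaries and generators. For an observable $H$ with $\|H\|\le1$, the output is

$$h(\boldsymbol x)=\langle0|V(\boldsymbol x)^\dagger HV(\boldsymbol x)|0\rangle .$$

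This class contains the circuits of Wang et al. (2025) with any number of encoding layers. It also contains rotations with trainable weights and biases, which may differ between repetitions.

A model has *integer frequencies* if the eigenvalues of each generator differ by integers, as they do for unweighted Pauli rotations. In that case $h$ is $2\pi$-periodic in every feature.

### 2.2 Supervised Quantum Machine Learning

A label in $\{+,-\}$ is drawn uniformly, and then $\boldsymbol x$ is drawn from $\mathcal D_+$ or $\mathcal D_-$ accordingly. An *$M$-shot classifier* runs the circuit $M$ times on $\boldsymbol x$, measures an observable with $H^2=I$ each time, and applies any decision rule to the outcomes. Let $g(\boldsymbol x)\in[-1,1]$ be its expected decision. The prediction error is

$$\operatorname{err}=\tfrac12-\tfrac14\big(\mathbb E_{\mathcal D_+}g-\mathbb E_{\mathcal D_-}g\big).\tag{1}$$

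For fixed $\sigma>0$ and $\eta\in(0,1]$, we consider two tasks:

- **Sphere task:** $\mathcal D_\pm=\mathcal N(0,e^{\pm\eta}\sigma^2I)$.
- **Halfspace task:** $\mathcal D_\pm=\mathcal N(\pm\eta\boldsymbol 1,\sigma^2I)$.

A threshold on $\sum_jx_j^2$ or on $\sum_jx_j$, respectively, has error $e^{-\Omega(\eta^2D)}$. The classes are thus essentially separable when $\eta\gg D^{-1/2}$. If labels are instead assigned deterministically by this threshold, every prediction error changes by at most $e^{-\Omega(\eta^2D)}$.

### 2.3 Quantum Entropy and Fisher Information

The entropy of a state is $S(\rho)=-\operatorname{Tr}\rho\ln\rho$, and $S(W|B)=S(WB)-S(B)$. We use three standard facts (Watrous, 2018):

- $|S(W|B)|\le\ln\dim W$.
- $S(W|B)$ is concave in $\rho_{WB}$.
- $S(W|B)=-S(W|A)$ for a pure state of $AWB$.

Let $\Psi$ be a pure state of a finite-dimensional system with parts $R$ and $\bar R$. A tangent vector $v$ changes $\rho_R$ at the rate $\delta_R(v)=\operatorname{Tr}_{\bar R}(|v\rangle\langle\Psi|+|\Psi\rangle\langle v|)$. In an eigenbasis of $\rho_R$, with eigenvalues $\lambda_k$, define for $q>0$

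$$J_q(R;v)=\sum_{\lambda_k+\lambda_l>0}\frac{|\delta_R(v)_{kl}|^2}{\lambda_k+q\lambda_l},\qquad J(R;v)=\int_0^\infty J_q(R;v)\frac{dq}{1+q}.$$

The integral produces the kernel $(\ln\lambda_k-\ln\lambda_l)/(\lambda_k-\lambda_l)$, so $J$ is the Kubo–Mori Fisher information (Petz, 1996; Lesniewski and Ruskai, 1999). If $\rho(y)$ is a smooth family of states of $R$ with constant support and $\rho'=\delta_R(v)$, then differentiating the logarithm gives

$$\partial_y^2S(\rho)=-\operatorname{Tr}(\rho''\ln\rho)-J(R;v).\tag{2}$$

## 3. Main Results

Subsec. 3.1 bounds the response of a model in terms of its width and repetitions, and Subsec. 3.2 adds the number of shots. Subsec. 3.3 gives matching bounds on the prediction error. Subsec. 3.4 treats the order of the uploads.

### 3.1 Dependence on the Numbers of Qubits and Repetitions

Let $x_j=u_j+n_j$, where $n_j\sim\mathcal N(0,s_j)$ with $s_j>0$, the $u_j$ have arbitrary distributions, and all $2D$ variables are independent. For a bounded function $g$, let

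$$g_j(t)=\mathbb E\,g(x_1,\dots,x_{j-1},t+n_j,x_{j+1},\dots,x_D)$$

be its average response to feature $j$. Define the *total curvature*

$$\Lambda(g)=\sum_{j=1}^Ds_j\,\mathbb E\,|g_j''(u_j)|.$$

This is a seminorm. By the heat equation, $\partial_{s_j}\mathbb Eg=\frac12\mathbb Eg_j''(u_j)$, so $\Lambda$ controls the combined response to all $D$ variances.

**Theorem 3.1.** *The output of every data re-uploading model with $N$ qubits and $P$ repetitions satisfies*

$$\Lambda(h)\le34\,P\,(N+1).$$

The proof is in Apps. A and B. We cut the noise $n_j$ into two independent pieces. Alice receives everything to the left of the cut, Bob receives everything to the right, and the circuit becomes a protocol between them. A second derivative in $x_j$ is then a mixed derivative, with one shift made by each party.

We show that this mixed derivative is at most a constant times the Fisher information carried by the messages. That information is in turn twice the rate at which a conditional entropy of the register grows as the cut moves to the right. The entropy stays between $-N\ln2$ and $N\ln2$. Each repetition therefore has a budget of $O(N)$, shared by all the features.

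### 3.2 Dependence on the Number of Shots

Treating $M$ shots as one circuit on $MN$ qubits would cost a factor $M$. Independent shots are weaker than this (App. C).

**Theorem 3.2.** *There is an absolute constant $C_0$ such that the expected decision of every $M$-shot classifier with $N$ qubits and $P$ repetitions satisfies*

$$\Lambda(g)\le C_0\,PN\sqrt M .$$

### 3.3 Bounds on the Prediction Error

The following bounds hold for all parameter values, and hence for any loss, optimizer and training set (App. D).

**Theorem 3.3.** *Consider an $M$-shot classifier with $N$ qubits and $P$ repetitions.*

*(1) Let $\mathcal D_\pm=\mathcal N(\boldsymbol\mu,\operatorname{diag}(\boldsymbol s^\pm))$ with $|\ln(s_j^+/s_j^-)|\le2\eta$ for all $j$. For arbitrary generators,*

$$\big|\operatorname{err}-\tfrac12\big|\le\tfrac14C_0\,\eta\,PN\sqrt M .$$

*(2) Let $\mathcal D_\pm=\mathcal N(\boldsymbol\mu^\pm,\operatorname{diag}(\sigma_j^2))$ with $\sigma_j\ge\sigma$ and $|\mu_j^+-\mu_j^-|\le2\eta$ for all $j$. For integer frequencies,*

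$$\big|\operatorname{err}-\tfrac12\big|\le\tfrac12C_0\kappa_\sigma\,\eta\,PN\sqrt M,\qquad\kappa_\sigma=\sqrt\pi\,\sigma^{-1}e^{\pi^2/\sigma^2}.$$

*When $M=1$, the factor $C_0PN\sqrt M$ can be replaced by $34P(N+1)$.*

By averaging, the bounds extend to correlated data for which the hypotheses hold conditionally on a latent variable independent of the label.

Part (2) needs its restriction on the frequencies, since the weighted one-qubit rotation $\exp(-i\pi Y\sum_jx_j/(4\eta D))$ solves the halfspace task. Part (1) shows that no choice of weights does the same for the sphere.

The converse holds for a much larger family of tasks (App. E).

**Theorem 3.4.** *For each $\epsilon\in(0,\frac12)$ there is a constant $C_\epsilon$ with the following property. Let $\eta\in(0,1]$ and $D\ge C_\epsilon/\eta^2$. Let $\mathcal D_\pm$ be product distributions on $\mathbb R^D$ with*

$$\big|\mathbb E_{\mathcal D_+}e^{ix_j}-\mathbb E_{\mathcal D_-}e^{ix_j}\big|\ge\eta\quad\text{for all }j.\tag{3}$$

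*Suppose that*

$$P\ge2,\qquad N\ge C_\epsilon\log(2/\eta),\qquad PN\sqrt M\ge C_\epsilon\,\eta^{-1}\log(2/\eta).$$

*Then some $M$-shot classifier with $N$ qubits and $P$ repetitions has $\operatorname{err}\le\epsilon$. It uses only the encoding gates $R_z(x_j)$, always in the order $1,\dots,D$, and it decides by majority vote.*

The left side of (3) is $2e^{-\sigma^2/2}\sin\eta$ for the halfspace task and $e^{-\sigma^2e^{-\eta}/2}-e^{-\sigma^2e^{\eta}/2}$ for the sphere task. Both are $\Omega(\eta)$ for fixed $\sigma$, so the two theorems meet.

**Corollary 3.5.** *Fix $\sigma>0$ and $\epsilon\in(0,\frac12)$. There are $c,C>0$ such that the following holds for $D\ge C/\eta^2$, both for the sphere task with arbitrary generators and for the halfspace task with integer frequencies. Error at most $\epsilon$ requires*

$$PN\sqrt M\ge c/\eta .$$

*It is achievable whenever $P\ge2$, $N\ge C\log(2/\eta)$ and*

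$$PN\sqrt M\ge C\log(2/\eta)/\eta .$$

For example, at $\eta=D^{-1/2}\log D$ the optimal error is smaller than any inverse power of $D$. Yet by Theorem 3.3, every such model with $PN\sqrt M=o(\sqrt D/\log D)$ has error $\frac12-o(1)$.

### 3.4 Dependence on the Order of Uploads

**Proposition 3.6.** *For product distributions satisfying (3), there is a one-qubit circuit with encoding gates $R_z(x_1),R_z(x_1),R_z(x_2),R_z(x_2),\dots$, in this order, whose single-shot error is $O(1/(\eta^2D))$.*

The proof is in App. E.2. The second upload undoes almost all of the effect of the first before any other feature acts. What remains is a small rotation that depends nonlinearly on $x_j$ and produces little entropy. With the same $2D$ gates arranged in two repetitions, Corollary 3.5 requires $N=\Omega(1/\eta)$.

## 4. Discussion

For these tasks, once the width is logarithmic, an extra factor in width is worth about as much as the same factor in repetitions, or its square in shots. Trainable weights remove the cost for the halfspace but not for the sphere. Consecutive uploads remove it for both.

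The results have the following limits.

- The constant $\kappa_\sigma$ is large for small $\sigma$, so Theorem 3.3(2) should be read asymptotically at fixed noise. Part (1) has no such factor.
- The matching circuit encodes on one qubit at a time. In the layout of Wang et al. (2025), this amounts to padding the input with zeros. The lower bounds cover their fully packed layout, but we do not claim tightness there, for sublogarithmic width, or for $P=1$.
- The constructions show that good parameters exist. They do not show that training finds them.
- The lower bounds concern unitary circuits with one feature order and its reverse. Circuits with resets, or with unrelated orders in different repetitions, are not covered.

## Impact Statement

This work is theoretical. It quantifies the resources that data re-uploading classifiers need on high-dimensional data and identifies the order of the uploads as an important design choice.

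# Appendix

## A. Fisher Information Across a Cut

We realize $J_q$ as the squared length of a projection. The subspaces below are rescaled graphs of the Tomita operator, whose nesting is a known route to monotonicity inequalities (Witten, 2018). No result of that theory is needed here.

Fix $q>0$ and a unit vector $\Psi$ in a finite-dimensional space $\mathcal H=\mathcal H_R\otimes\mathcal H_{\bar R}$. Regard $\mathcal H\oplus\mathcal H$ as a real Hilbert space with inner product $\langle\cdot,\cdot\rangle=\operatorname{Re}\langle\cdot|\cdot\rangle$. Define the real subspaces

$$\mathcal G_R=\{(\sqrt q\,E\Psi,\ E^\dagger\Psi):E\text{ acts on }R\},\qquad\widetilde{\mathcal G}_{\bar R}=\{(F\Psi,\ -\sqrt q\,F^\dagger\Psi):F\text{ acts on }\bar R\},$$

with orthogonal projections $\Pi_R$ and $\widetilde\Pi_{\bar R}$. For $v,w\in\mathcal H$, put

$$\hat v=(v/\sqrt q,\ v),\qquad\check w=(i\sqrt q\,w,\ iw),\qquad\Theta_R(v,w)=\langle\Pi_R\hat v,\check w\rangle .$$

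The form $\Theta_R$ is real bilinear. Call a vector *local* for the cut $R|\bar R$ if it equals $E\Psi+F\Psi$ for some operators $E$ on $R$ and $F$ on $\bar R$.

**Lemma A.1.**

1. *The subspaces $\mathcal G_R$ and $\widetilde{\mathcal G}_{\bar R}$ are orthogonal. If $v$ is local, then $\hat v$ and $\check v$ lie in their sum.*
2. *$\|\Pi_R\hat v\|^2=J_q(R;v)$ and $\|\widetilde\Pi_{\bar R}\check w\|^2=qJ_q(\bar R;w)$.*
3. *If $K$ is Hermitian on $\bar R$, then $\delta_R(iK\Psi)=0$ and $\Theta_R(iK\Psi,w)=0$. If $K$ is Hermitian on $R$, then $\Theta_R(v,-iK\Psi)=2\operatorname{Re}\langle K\Psi|v\rangle$. For all $v,w$, $|\Theta_R(v,w)|\le\frac{1+q}{\sqrt q}\|v\|\|w\|$.*
4. *If $v$ is local, there is a Hermitian $K$ on $\bar R$ with $\|v+iK\Psi\|^2\le\frac{1+q}4J_q(R;v)$.*

*Proof.* (1) The inner product of elements of the two subspaces is $\sqrt q\operatorname{Re}\langle\Psi|E^\dagger F-EF^\dagger|\Psi\rangle$. It vanishes because $EF^\dagger=(E^\dagger F)^\dagger$.

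Now identify vectors with matrices, so that operators on $R$ multiply on the left and operators on $\bar R$ multiply on the right. A pair $(\xi,\zeta)$ orthogonal to both subspaces satisfies

$$\sqrt q\,\Psi\xi^\dagger+\zeta\Psi^\dagger=0,\qquad\xi^\dagger\Psi=\sqrt q\,\Psi^\dagger\zeta .$$

Multiplying the first equation on the right by $\Psi$ and using the second gives $q\Psi\Psi^\dagger\zeta+\zeta\Psi^\dagger\Psi=0$. Taking the inner product with $\zeta$ yields $\Psi^\dagger\zeta=0$ and $\zeta\Psi^\dagger=0$. The two equations then give $\Psi^\dagger\xi=0$ and $\xi\Psi^\dagger=0$. Thus $\xi$ and $\zeta$ are orthogonal to every local vector, which proves the claim.

(2) The squared length of a projection of $\hat v$ is the maximum of $2\langle\hat v,\gamma\rangle-\|\gamma\|^2$ over $\gamma$ in the subspace. For $\gamma=(\sqrt qE\Psi,E^\dagger\Psi)$ this expression is

$$2\operatorname{Re}\operatorname{Tr}\big(E\,\delta_R(v)\big)-\sum_{k,l}(\lambda_k+q\lambda_l)|E_{kl}|^2 .$$

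The entry $\delta_R(v)_{kl}$ vanishes when $\lambda_k=\lambda_l=0$. Maximizing entry by entry gives $J_q(R;v)$.

For the second identity, write $F=iF_0$. The corresponding expression is $2\sqrt q\operatorname{Re}\operatorname{Tr}(F_0\,\delta_{\bar R}(w))-\sum_{k,l}(\lambda_l+q\lambda_k)|(F_0)_{kl}|^2$, now in an eigenbasis of $\rho_{\bar R}$. Its maximum is $qJ_q(\bar R;w)$.

(3) For $K$ on $\bar R$, the partial trace over $\bar R$ of $[K,|\Psi\rangle\langle\Psi|]$ is zero, and (2) applies. For $K$ on $R$ and $w=-iK\Psi$, the vector $\check w=(\sqrt qK\Psi,K\Psi)$ lies in $\mathcal G_R$. Hence $\Theta_R(v,w)=\langle\hat v,\check w\rangle=2\operatorname{Re}\langle K\Psi|v\rangle$. The last bound is the Cauchy–Schwarz inequality.

(4) By (1), $\hat v-\Pi_R\hat v=(F\Psi/\sqrt q,-F^\dagger\Psi)$ for some $F$ on $\bar R$. By (2),

$$q^{-1}\|v-F\Psi\|^2+\|v+F^\dagger\Psi\|^2=J_q(R;v).$$

Set $iK=(F^\dagger-F)/2$. Then $v+iK\Psi$ is the average of $v-F\Psi$ and $v+F^\dagger\Psi$, and the Cauchy–Schwarz inequality gives the bound. ∎

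The next lemma controls the change of $\Theta$ when a register changes hands.

**Lemma A.2.** *Let $\Psi$ be a pure state of $AWB$, and let $w$ be local for the cut $B|AW$. Define*

$$f_q=\big[J_q(WB;v)-J_q(B;v)\big]+\big[J_q(AW;w)-J_q(A;w)\big].\tag{A.1}$$

*Both brackets are nonnegative, and $|\Theta_{WB}(v,w)-\Theta_B(v,w)|\le\frac{\sqrt q}2f_q$.*

*Proof.* We have $\mathcal G_B\subseteq\mathcal G_{WB}$ and $\widetilde{\mathcal G}_A\subseteq\widetilde{\mathcal G}_{AW}$. Put

$$\xi=(\Pi_{WB}-\Pi_B)\hat v,\qquad\zeta=(\widetilde\Pi_{AW}-\widetilde\Pi_A)\check w .$$

By Lemma A.1(2), the two brackets equal $\|\xi\|^2$ and $\|\zeta\|^2/q$. By Lemma A.1(1),

$$\check w=\Pi_B\check w+\widetilde\Pi_A\check w+\zeta .$$

The vector $\xi$ is orthogonal to $\mathcal G_B$. It lies in $\mathcal G_{WB}$, so it is also orthogonal to $\widetilde{\mathcal G}_A$. Therefore $\Theta_{WB}-\Theta_B=\langle\xi,\check w\rangle=\langle\xi,\zeta\rangle$. Finally, $\|\xi\|\|\zeta\|\le\frac{\sqrt q}2(\|\xi\|^2+\|\zeta\|^2/q)$. ∎

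## B. Proof of Dependence on the Numbers of Qubits and Repetitions

### B.1 The Circuit as a Two-Party Protocol

Consider any circuit with $P$ repetitions on a register $W$ of dimension $d$. Fix a feature $j$, a value $t$ of $u_j$, and variances $a,b>0$. Substitute

$$x_j=(t+n_A+y)+(n_B+z),\qquad n_A\sim\mathcal N(0,a),\quad n_B\sim\mathcal N(0,b),$$

where $n_A,n_B$ are independent of each other and of the other features, and $y,z$ are real parameters. Alice owns $x_1,\dots,x_{j-1},n_A$. Bob owns $n_B,x_{j+1},\dots,x_D$.

Each upload of $x_j$ splits into Alice's factor $e^{-i(t+n_A+y)G}$ and Bob's factor $e^{-i(n_B+z)G}$. Alice's factor comes first in a forward repetition, and Bob's comes first in a reversed one. Fixed gates are applied by whoever holds $W$.

Each repetition has two *checkpoints*: one between the two factors and one at its end. The register needs to change hands only at these $2P$ checkpoints. It starts with the party who acts first, and at the last checkpoint we give it to Alice.

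At any time, the state of the circuit is a unit-vector-valued function of the random variables. We regard it as a unit vector $\Psi(y,z)$ in $L^2(\text{Alice})\otimes W\otimes L^2(\text{Bob})$.

These spaces can be taken finite-dimensional. Expanding each encoding gate in its spectral projections shows that every state is a finite sum of products of exponentials. Their frequencies lie in a finite set $\mathcal S$ that depends only on the circuit. For each variable $x$ we keep only the span of $\{e^{-i\omega x}:\omega\in\mathcal S\}$, and we call the resulting spaces $A$ and $B$.

A gate of Alice that does not involve $y$ preserves inner products. On the vectors that occur, it therefore agrees with a unitary on $AW$ that is independent of $y,z$. The same holds for Bob.

Put $v=\partial_y\Psi$ and $w=\partial_z\Psi$ at $y=z=0$. At a checkpoint, $w=\partial\Psi/\partial n_B$. This is an operator on $B$ applied to $\Psi$, so $w$ is local for every cut that keeps $B$ on one side.

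Let $\mathcal F_q$ be the sum of (A.1) over all $2P$ checkpoints, whether or not $W$ changes hands there. Define the *flow*

$$\mathcal F(j,t,a,b)=\int_0^\infty\mathcal F_q\,\frac{dq}{1+q}.$$

### B.2 The Total Flow

**Lemma B.1.** *For every circuit with $P$ repetitions on a register of dimension $d$,*

$$\sum_{j=1}^D\mathbb E\int_0^{s_j}\mathcal F(j,u_j,a,s_j-a)\,da\le8P\ln d .$$

*Proof.* Fix one checkpoint, and let $f=\int_0^\infty f_q\,dq/(1+q)$ be its contribution. We show that it contributes at most $4\ln d$ to the sum. Let $\Sigma(a,b,y,z)$ be the conditional entropy at this checkpoint:

$$\Sigma=S(WB)-S(B)=S(A)-S(AW).$$

*Regularity.* The exponentials in $n_A$ have Gram matrix $\Gamma_a=(e^{-a(\omega-\omega')^2/2})_{\omega,\omega'\in\mathcal S}$. It is positive definite for $a>0$. In orthonormal coordinates, $\Psi$ is obtained from a fixed vector by applying $\Gamma_a^{1/2}\operatorname{diag}(e^{-i\omega y})$ on $A$ and $\Gamma_b^{1/2}\operatorname{diag}(e^{-i\omega z})$ on $B$.

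These maps are invertible for $a,b>0$, so the reduced states have constant rank. Hence $\Sigma$ is smooth for $a,b>0$, and it is continuous for $a,b\ge0$. Moreover, for $a,b>0$ the supports of $\rho_B$ and $\rho_{WB}$ do not depend on $(a,y)$, and the supports of $\rho_A$ and $\rho_{AW}$ do not depend on $(b,z)$.

*Moving the cut.* Each $\rho\in\{\rho_B,\rho_{WB}\}$ is the average over $n_A$ of a function of $n_A+y$. It therefore satisfies $\partial_a\rho=\frac12\partial_y^2\rho$. With (2), this gives the de Bruijn identity $\partial_aS(\rho)=\frac12\partial_y^2S(\rho)+\frac12J$ (compare König and Smith, 2014). The same argument applies to $\rho_A$ and $\rho_{AW}$ in the variables $(b,z)$. At $y=z=0$ we obtain

$$\partial_a\Sigma=\tfrac12\partial_y^2\Sigma+\tfrac12\big[J(WB;v)-J(B;v)\big],$$

$$\partial_b\Sigma=\tfrac12\partial_z^2\Sigma-\tfrac12\big[J(AW;w)-J(A;w)\big].$$

The states $\Psi(y,z)$ and $\Psi(y+z,0)$ differ by a unitary on $W$, namely $e^{\pm izG}$ or the identity. So $\Sigma$ depends on $y,z$ only through $y+z$, and $\partial_y^2\Sigma=\partial_z^2\Sigma$. Subtracting gives $(\partial_a-\partial_b)\Sigma=f/2$. Writing $\Sigma(a,b)$ for $\Sigma(a,b,0,0)$, we conclude that

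$$\int_0^{s_j}f\,da=2\big[\Sigma(s_j,0)-\Sigma(0,s_j)\big].\tag{B.1}$$

*Telescoping.* Define states $\psi_0(\boldsymbol x),\dots,\psi_D(\boldsymbol x)$ as follows. If the checkpoint ends a repetition, all of them are the state at that time. Otherwise $\psi_j$ is the state in that repetition between the uploads of $x_j$ and $x_{j+1}$, with $\psi_0$ and $\psi_D$ taken at the corresponding ends. This determines $\psi_j$ up to a fixed unitary on $W$.

Regard $\psi_j$ as a pure state of $W$ and the registers $X_i=L^2(x_i)$, and let $e_j=S(W|X_{>j})_{\psi_j}$.

At $(a,b)=(s_j,0)$, Bob's factor is trivial, and $\Psi$ is $\psi_j$ conditioned on $u_j=t$. Averaging its reduced state on $WX_{>j}$ over $t$ gives that of $\psi_j$. Concavity yields $\mathbb E\,\Sigma(s_j,0)\le e_j$.

At $(a,b)=(0,s_j)$, Alice's factor is a unitary on $W$ alone. Up to such a unitary, $\Psi$ is $\psi_{j-1}$ conditioned on $u_j=t$, and $-\Sigma=S(W|X_{<j})$. Concavity and purity yield

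$$-\mathbb E\,\Sigma(0,s_j)\le S(W|X_{<j})_{\psi_{j-1}}=-e_{j-1}.$$

Summing the expectation of (B.1) over $j$ therefore gives at most $2(e_D-e_0)\le4\ln d$. ∎

### B.3 Following the Protocol

The final state depends only on $y+z$. Write it as $\Psi(y)$ at $z=0$, so that $v=w=\Psi'$ at the end. Put $Q(y)=i\langle\Psi(y)|\Psi'(y)\rangle$.

**Lemma B.2.** *At the final state, for every $q>0$,*

$$\big|\Theta_B(\Psi',\Psi')-Q'(0)\big|\le\tfrac{\sqrt q}2\mathcal F_q,\qquad J_q(WB;\Psi')+J_q(AW;\Psi')\le\mathcal F_q .$$

*Proof.* Let $R\in\{B,WB\}$ be what Bob currently holds. We follow the two quantities

$$\Theta=\Theta_R(v,w),\qquad\mathcal I=J_q(R;v)+J_q(\bar R;w).$$

Both are initially zero. The protocol consists of four kinds of steps.

1. A local unitary independent of $y,z$ acts on $\Psi,v,w$ together. It changes neither quantity.
2. Alice's gate $e^{-iyG}$ replaces $v$ by $v-iG\Psi$, with $G$ acting on $\bar R$. By Lemma A.1(3), it changes neither quantity.
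3. Bob's gate $e^{-izG}$ replaces $w$ by $w-iG\Psi$, with $G$ acting on $R$. By Lemma A.1(3), it preserves $\mathcal I$ and adds $2\operatorname{Re}\langle G\Psi|v\rangle=\partial_y\langle\Psi|G|\Psi\rangle$ to $\Theta$.
4. When $W$ changes hands, Lemma A.2 shows that $\Theta$ changes by at most $\frac{\sqrt q}2f_q$ and that $\mathcal I$ grows by at most $f_q$.

The expectation of a generator is constant during its own upload. Differentiating the circuit shows that $Q(y)$ is the sum of these expectations over the $P$ uploads of $x_j$. The increments of the third kind therefore sum to $Q'(0)$, which proves the first bound.

On arrival at the last checkpoint, $\mathcal I$ is at most the sum of $f_q$ over the earlier checkpoints. The quantity $J_q(WB;v)+J_q(AW;w)$ exceeds $\mathcal I$ by one of the two brackets of (A.1) at the last checkpoint. This proves the second bound. ∎

### B.4 Proof of Theorem 3.1

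Every observable with $\|H\|\le1$ is a convex combination of Hermitian unitaries, and $\Lambda$ is a seminorm. We may thus assume $H^2=I$.

Fix $j,t$ and $a,b>0$ with $a+b=s_j$. Let $\Omega$ be the constant function $|0\rangle$, which is a product state of $A$, $W$ and $B$. Let $\chi(y)=V^\dagger HV\Omega$. Then $\chi$ is a unit vector and

$$\langle\Omega|\chi(y)\rangle=h_j(t+y).$$

We apply the preceding lemmas to three auxiliary circuits, each with $2P$ repetitions, using a common frequency set. The first two are $V^\dagger e^{\pm i\pi H/4}V$. The third adds a qubit $c$ in the state $|+\rangle$ to the register, and applies $V$, then $H$ controlled on $c$, then $V^\dagger$. Their final states are

$$\Psi_\pm=\frac{\Omega\pm i\chi}{\sqrt2},\qquad\Xi=\frac{\Omega|0\rangle+\chi|1\rangle}{\sqrt2}.$$

Denote their flows by $\mathcal F^\pm$ and $\mathcal F^0$.

A direct computation gives $Q_\pm(y)=\mp\frac12h_j'(t+y)+\frac i2\langle\chi|\chi'\rangle$. Hence $h_j''(t)=Q_-'(0)-Q_+'(0)$. Let $\Theta^\pm$ be $\Theta_B(\Psi_\pm',\Psi_\pm')$, computed at the state $\Psi_\pm$. Lemma B.2 gives

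$$|h_j''(t)|\le\tfrac{\sqrt q}2(\mathcal F_q^++\mathcal F_q^-)+|\Theta^+-\Theta^-|.\tag{B.2}$$

The third circuit controls the last term. Apply Lemma A.1(4) to $\Xi'$ for the cuts $cB|AW$ and $AWc|B$. This gives Hermitian operators $K_1$ on $AW$ and $K_2$ on $B$. For $k=1,2$, put

$$\varepsilon_k^2=2\|\Xi'+iK_k\Xi\|^2=\|K_k\Omega\|^2+\|\chi'+iK_k\chi\|^2 .$$

We have $J_q(cB;\Xi')\le J_q(WcB;\Xi')$ by Lemma A.1(2). The second bound of Lemma B.2, for the register $Wc$, then gives

$$\varepsilon_1\varepsilon_2\le\tfrac12(\varepsilon_1^2+\varepsilon_2^2)\le\tfrac{1+q}4\mathcal F_q^0.\tag{B.3}$$

Let $r_k^\pm=\Psi_\pm'+iK_k\Psi_\pm$. The parallelogram law gives $\|r_k^+\|^2+\|r_k^-\|^2=\varepsilon_k^2$. By bilinearity and Lemma A.1(3),

$$\Theta^\pm=\Theta_B(r_1^\pm,r_2^\pm)+2\operatorname{Re}\langle K_2\Psi_\pm|\Psi_\pm'\rangle=\Theta_B(r_1^\pm,r_2^\pm)\pm\operatorname{Re}\langle K_2\Omega|i\chi'\rangle+\operatorname{Re}\langle K_2\chi|\chi'\rangle .$$

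The last term cancels in $\Theta^+-\Theta^-$. The two values of the first term together contribute at most $\frac{1+q}{\sqrt q}\varepsilon_1\varepsilon_2$. For the middle term, write

$$\langle K_2\Omega|\chi'\rangle=\langle K_2\Omega|\chi'+iK_1\chi\rangle-i\langle K_1K_2\Omega|\chi\rangle .$$

Since $\Omega$ is a product state, $\|K_1K_2\Omega\|=\|K_1\Omega\|\,\|K_2\Omega\|$. Hence $|\langle K_2\Omega|\chi'\rangle|\le\sqrt2\,\varepsilon_1\varepsilon_2$, and

$$|\Theta^+-\Theta^-|\le\Big(\frac{1+q}{\sqrt q}+2\sqrt2\Big)\varepsilon_1\varepsilon_2.\tag{B.4}$$

For $q\in[\frac14,4]$ the factor in (B.4) is at most $\frac52+2\sqrt2<\frac{16}3$. Also $\frac{\sqrt q}2\le\frac{1+q}4$. Combining (B.2)–(B.4),

$$|h_j''(t)|\le\frac{1+q}4\Big(\mathcal F_q^++\mathcal F_q^-+\tfrac{16}3\mathcal F_q^0\Big)\qquad\text{for }q\in[\tfrac14,4].$$

Integrate against $dq/(1+q)^2$, which has mass $\frac35$ on this interval. Since the quantities $\mathcal F_q$ are nonnegative for all $q$,

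$$|h_j''(t)|\le\tfrac5{12}\Big(\mathcal F^++\mathcal F^-+\tfrac{16}3\mathcal F^0\Big).$$

The left side does not depend on $a$. Integrate over $a\in(0,s_j)$, average over $t=u_j$, and sum over $j$. Lemma B.1, with $2P$ repetitions and $d\le2^{N+1}$, gives

$$\Lambda(h)\le\tfrac5{12}\cdot\tfrac{22}3\cdot16P(N+1)\ln2<34P(N+1).\qquad∎$$

## C. Proof of Dependence on the Number of Shots

We use two known results.

**Jackson's theorem.** A twice continuously differentiable $2\pi$-periodic function $\varphi$ is within $O(\|\varphi''\|_\infty/n^2)$, uniformly, of a trigonometric polynomial of degree at most $n$. The polynomial can be taken even if $\varphi$ is even.

**Eigenvalue transformation** (Gilyén et al., 2019, Theorem 56 of the full version). Let $p$ be a real polynomial of degree $n$ with $|p|\le\frac12$ on $[-1,1]$. There is a circuit $\widetilde U$, with two extra qubits, $n$ calls to $U$ or $U^\dagger$ and one controlled call, such that $\langle0|\widetilde U|0\rangle=p(\langle0|U|0\rangle)$ whenever $\langle0|U|0\rangle$ is real.

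Apply the second result to $U=V^\dagger HV$ and add a Hadamard test. A controlled repetition is again a repetition, with generators $|1\rangle\langle1|\otimes G_j$. So $p\circ h$ is the output of a model with $N+3$ qubits and at most $2P(n+1)$ repetitions. By Theorem 3.1 and rescaling, every real polynomial of degree at most $n$, with $n\ge1$, satisfies

$$\Lambda(p\circ h)=O\Big(nPN\max_{[-1,1]}|p|\Big).\tag{C.1}$$

*Proof of Theorem 3.2.* The outcomes are independent signs with mean $h(\boldsymbol x)$. Hence $g=\Phi\circ h$ for a polynomial $\Phi$ of degree at most $M$ that is bounded by $1$ on $[-1,1]$.

Write the decision rule as a diagonal matrix $T$ on $M$ qubits with $\|T\|\le1$, and let $L=\frac12\sum_{i=1}^MY_i$. Then

$$\Phi(\cos\theta)=\langle0|e^{i\theta L}Te^{-i\theta L}|0\rangle .$$

The second and fourth moments of a sum of random signs give $\|L|0\rangle\|^2=M/4$ and $\|L^2|0\rangle\|\le\sqrt3M/4$. The second derivative in $\theta$ is therefore bounded in absolute value by $2\|L^2|0\rangle\|+2\|L|0\rangle\|^2\le2M$.

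Let $n_i=2^i\lceil\sqrt M\rceil$. Jackson's theorem gives polynomials $\Phi_i$ of degree at most $n_i$ with $\max_{[-1,1]}|\Phi-\Phi_i|=O(4^{-i})$. We take $\Phi_i=\Phi$ once $n_i\ge M$, and $\Phi_{-1}=0$. Applying (C.1) to each term of the finite sum $\Phi=\sum_{i\ge0}(\Phi_i-\Phi_{i-1})$ gives

$$\Lambda(g)\le\sum_{i\ge0}O\big(4^{-i}\,2^i\sqrt M\,PN\big)=O\big(PN\sqrt M\big).\qquad∎$$

## D. Proof of Bounds on the Prediction Error

*Proof of Theorem 3.3.* Let $\Lambda^*=C_0PN\sqrt M$. For $M=1$, the function $g$ is affine in $h$ with slope at most $1$ in absolute value, so we may take $\Lambda^*=34P(N+1)$. In both cases $\Lambda(g)\le\Lambda^*$ for every distribution of the form in Subsec. 3.1.

(1) Take $u_j=\mu_j$ and interpolate the variances by $s_j(\tau)=(s_j^-)^{1-\tau}(s_j^+)^\tau$. The heat equation gives

$$\Big|\frac d{d\tau}\mathbb Eg\Big|=\frac12\Big|\sum_j\ln\frac{s_j^+}{s_j^-}\;s_j(\tau)\,g_j''(\mu_j)\Big|\le\eta\Lambda^* .$$

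Integrate over $\tau\in[0,1]$ and apply (1) of Subsec. 2.2.

(2) For any mean $\boldsymbol\mu$, take $s_j=\sigma^2/2$ and $u_j\sim\mathcal N(\mu_j,\sigma_j^2-\sigma^2/2)$. A Gaussian of variance $\sigma^2/2$ has density at least $m_\sigma=(\pi\sigma^2)^{-1/2}e^{-\pi^2/\sigma^2}$ modulo $2\pi$. Further convolution preserves this bound, so it holds for $u_j$.

The function $g_j$ is $2\pi$-periodic, so $g_j'$ has a zero. Hence

$$|\partial_{\mu_j}\mathbb Eg|\le\max|g_j'|\le\frac12\int_0^{2\pi}|g_j''|\le\frac{\mathbb E|g_j''(u_j)|}{2m_\sigma}.$$

Summing gives $\sum_j|\partial_{\mu_j}\mathbb Eg|\le\Lambda^*/(m_\sigma\sigma^2)=\kappa_\sigma\Lambda^*$. Along the segment from $\boldsymbol\mu^-$ to $\boldsymbol\mu^+$, the expectation of $g$ therefore changes by at most $2\eta\kappa_\sigma\Lambda^*$. The formula for the prediction error completes the proof. ∎

## E. Proof of the Matching Constructions

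### E.1 Proof of Theorem 3.4

The circuit has positive integer parameters $m,K,n$ and a real parameter $0<\gamma\le\eta/4$, all chosen at the end. Write $\mathbb E_\pm$ for expectation under $\mathcal D_\pm$.

**The statistic.** By (3), we can choose phases $\phi_j$ such that

$$\mathbb E_+\cos(x_j-\phi_j)-\mathbb E_-\cos(x_j-\phi_j)=4\gamma .$$

Let $c_j\in[-1,1]$ be the average of these two means. Take $K$ disjoint blocks of $n$ features, and for block $k$ put

$$a_k=\frac1{2n}\sum_{j\in\text{block }k}\big(\cos(x_j-\phi_j)-c_j\big).$$

Under each class the $a_k$ are independent, with $\mathbb E_\pm a_k=\pm\gamma$ and variance at most $1/(4n)$.

**One repetition.** Each block has an index register with $2n$ values and one further qubit. Define $O_k|l,b\rangle=e^{ib\theta_l}|l,b\rangle$, where the $2n$ angles $\theta_l$ are the numbers $x_j-\phi_j$ and $\arccos(-c_j)$ for $j$ in the block.

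One repetition implements $O=\bigotimes_kO_k$ up to a global phase, using one shared flag qubit. For each $j$ in order, flip the flag if the register of its block holds the index of $x_j$ and $b=1$. Then apply $R_z(x_j)$ to the flag and undo the flip. The remaining phases are fixed gates. Since $XR_z(x)X=R_z(-x)$, one repetition also implements $O^\dagger$. Unused features and unused repetitions act on the flag in the state $|0\rangle$ and give only global phases.

**The circuit.** Let $|\nu\rangle$ be the uniform state of the index register, tensored with $|+\rangle$. The Hermitian unitary $T_k=O_k^\dagger(I\otimes X)O_k$ satisfies $\langle\nu|T_k|\nu\rangle=a_k$. Put

$$\mathsf G_k=-i\,(2|\nu\rangle\langle\nu|-I)\,T_k,\qquad\xi_k=e^{i\pi T_k/4}|\nu\rangle .$$

Prepare $\bigotimes_k\xi_k$, apply $\bigotimes_k\mathsf G_k^m$ controlled on one qubit in the state $|+\rangle$, and measure $-Y$ on that qubit. The output is

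$$h=-\operatorname{Im}\prod_k\langle\xi_k|\mathsf G_k^m|\xi_k\rangle .$$

The preparation and each of the $m$ steps use $O$ and $O^\dagger$ once, and these calls need no control. The $O^\dagger$ that ends the preparation cancels the $O$ that begins the first step. So $2m$ repetitions suffice.

**Analysis.** Write $a_k=\sin\vartheta_k$ with $|\vartheta_k|\le\pi/2$, and $T_k|\nu\rangle=\sin\vartheta_k|\nu\rangle+\cos\vartheta_k|\nu^\perp\rangle$. Then $(|\nu\rangle+i|\nu^\perp\rangle)/\sqrt2$ is an eigenvector of $\mathsf G_k$ with eigenvalue $e^{-i\vartheta_k}$. The component of $\xi_k$ orthogonal to it has squared norm $(1-\cos\vartheta_k)/2\le a_k^2/2$. If $|a_k|=1$, then $\xi_k$ is itself an eigenvector with this eigenvalue. In all cases,

$$\big|\langle\xi_k|\mathsf G_k^m|\xi_k\rangle-e^{-im\vartheta_k}\big|\le a_k^2 .$$

Together with $|\vartheta_k-a_k|\le a_k^2$, this gives $|h-\sin(m\sum_ka_k)|\le2m\sum_ka_k^2$. Put $\lambda=mK\gamma$. The means and variances of the $a_k$ now give

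$$\mathbb E_\pm|h\mp\sin\lambda|\le\lambda\Big(\frac1{2\gamma\sqrt{Kn}}+2\gamma+\frac1{2\gamma n}\Big).\tag{E.1}$$

**Parameters.** Set

$$\delta=\epsilon/7,\qquad\gamma_0=\delta\eta,\qquad\lambda=\max\Big\{\gamma_0,\ \min\Big(\frac\pi2,\frac1{\delta\sqrt M}\Big)\Big\},\qquad\ell=\Big\lceil\log_2\frac{16}{\delta^4\eta^2}\Big\rceil+1 .$$

For large enough $C_\epsilon$, the hypotheses imply $\lfloor P/2\rfloor\,\lfloor(N-2)/\ell\rfloor\ge\lambda/\gamma_0\ge1$. Increasing one factor at a time from $m=K=1$ at most doubles the product. We can therefore choose $m\le P/2$ and $K\le(N-2)/\ell$ with $\lambda/\gamma_0\le mK\le2\lambda/\gamma_0$. Set

$$\gamma=\frac\lambda{mK}\in[\gamma_0/2,\gamma_0],\qquad n=\Big\lceil\frac1{\delta^2\gamma^2K}\Big\rceil .$$

The number of features used is $Kn\le4/(\delta^4\eta^2)+\pi/(\delta\eta)\le8/(\delta^4\eta^2)\le D$. Each block needs at most $\ell$ qubits, so the circuit fits in $K\ell+2\le N$ qubits.

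We have $\gamma\sqrt{Kn}\ge1/\delta$, $\gamma\le\delta$ and $\gamma n\ge1/(\delta^2\lambda)\ge1/\delta$. Thus (E.1) is at most $3\delta\lambda$.

**Error.** If $\lambda=\pi/2$, each shot is wrong with probability at most $3\pi\delta/4$. By Markov's inequality, at least half of the shots are wrong with probability at most $3\pi\delta/2\le\epsilon$.

If $\lambda<\pi/2$, then $1/\sqrt M\le\delta\lambda$. The empirical mean $\hat h$ of the shots then satisfies $\mathbb E_\pm|\hat h\mp\sin\lambda|\le4\delta\lambda$. Since $\sin\lambda\ge2\lambda/\pi$, the vote is wrong or tied with probability at most $2\pi\delta\le\epsilon$. ∎

### E.2 Proof of Proposition 3.6

For $\zeta\in\mathbb C$, write $\mathsf P(\zeta)=(\operatorname{Re}\zeta)X+(\operatorname{Im}\zeta)Y$, so that $R_z(x)XR_z(-x)=\mathsf P(e^{ix})$. Fixed $R_z$ gates shift each feature by a constant. We may therefore assume that $\mathbb E_\pm e^{ix_j}=\zeta_j\pm i\eta_j/2$, with $|\zeta_j|\le1$ and $\eta\le\eta_j\le2$.

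With $\tau_j=\pi/(2D\eta_j)$, let

$$F_j=e^{i\tau_j\mathsf P(\zeta_j)}\,R_z(x_j)\,e^{-i\tau_jX}\,XR_z(x_j)X=e^{i\tau_j\mathsf P(\zeta_j)}\,e^{-i\tau_j\mathsf P(e^{ix_j})}.$$

This gate uploads $x_j$ twice in a row. Taylor's theorem gives, in operator norm,

$$\mathbb E_\pm F_j=I\mp\frac{i\pi}{4D}Y+O(\tau_j^2)=e^{\mp i\pi Y/(4D)}+O\big(1/(\eta D)^2\big).$$

Let $V=F_D\cdots F_1$. The factors are independent and their expectations are contractions, so $\mathbb E_\pm V=e^{\mp i\pi Y/4}+O(1/(\eta^2D))$. Since $e^{\mp i\pi Y/4}|0\rangle=|\pm\rangle$, a measurement of $X$ returns the label with probability

$$\mathbb E_\pm|\langle\pm|V|0\rangle|^2\ge|\langle\pm|\mathbb E_\pm V|0\rangle|^2\ge1-O\big(1/(\eta^2D)\big).\qquad∎$$

## F. Counterexample to Concentration with Repetitions

Theorem 3.2 of Wang et al. (2025) asserts, for every $P$, that $\mathbb Eh$ tends to $\operatorname{Tr}(H)/2^N$ as the number $L$ of encoding layers grows. Take $N=1$, $P=2$ and $H=Z$. Let all trainable gates be the identity, and let all features be independent standard Gaussians.

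One repetition acts on the Bloch sphere as a product $O_L$ of $L$ independent, identically distributed rotations with Gaussian Euler angles. The step distribution has full support in $SO(3)$. Hence $O_L$ converges in distribution to a Haar-random rotation $O$ (Kawada and Itô, 1940).

The output is $h=(O_L^2)_{zz}$. Since $\mathbb E[O_{ik}O_{jl}]=\delta_{ij}\delta_{kl}/3$,

$$\mathbb Eh\longrightarrow\sum_k\mathbb E[O_{zk}O_{kz}]=\tfrac13\ne0 .$$

Their argument absorbs the later repetitions into the observable. The resulting observable also acts on the auxiliary qubits that store $\boldsymbol x$, whereas the single-upload bound concerns only the working qubits. Their Theorem 3.1, for $P=1$, is unaffected.
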